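\documentclass{elsarticle}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the asymptotic normality of the Nadaraya-Watson estimator for reflected stochastic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the consistency and asymptotic normality of the Nadaraya-Watson (N-W) drift estimators introduced by Han and Zhang for a diffusion with two reflecting barriers. One argument covers discrete and continuous observations, every initial state and every estimation point, including the barriers. It consists of three applications of It\^o's formula and an elementary inequality for the function $1/(1+y^2)$. No ergodic theorem, mixing estimate or local time is used, and neither is the Markov property. The proof removes two of the original conditions for asymptotic normality. It also shows that the original variance formula and the original condition for consistency have to be corrected.
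\end{abstract}

\begin{keyword}
Reflected stochastic processes \sep Nadaraya-Watson estimator \sep Asymptotic normality \sep It\^o's formula
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}
Let $W$ be a standard $\{\mathcal F_t\}$-Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\mathbb P)$. Fix $\sigma>0$ and finite barriers $l<u$. We consider a continuous adapted process $X$ with values in $[l,u]$ which solves the reflected stochastic differential equation
\begin{equation}\label{eqmodel}
\left\{
\begin{aligned}
&\dd X_t=b(X_t)\,\dd t+\sigma\,\dd W_t+\dd L_t-\dd R_t,\\
&X_0=x_0\in[l,u].
\end{aligned}
\right.
\end{equation}
Here $L$ and $R$ are continuous, adapted and nondecreasing, and start at $0$. The measure $\dd L$ is carried by $\{t:X_t=l\}$, and $\dd R$ by $\{t:X_t=u\}$. For Lipschitz $b$ a unique solution exists \cite{Tanaka}. The problem is to estimate $b(x)$ when $(X,L,R)$ is observed either at the times $t_k=k\Delta$, $0\le k\le n$, or throughout $[0,T]$.

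Kernel estimation of a drift, modelled on \cite{Nadaraya,Watson}, is well developed for diffusions without reflection. Ergodic diffusions under continuous observation are treated in \cite{Kutoyants}, and recurrent diffusions under discrete observation in \cite{BP}. Both works rely on local time. For reflected Brownian motion with drift in a domain, a consistent local drift estimator is given in \cite{CFMP}.

For the model (\ref{eqmodel}), Han and Zhang \cite{HZ} introduced a discrete-type and a continuous-type N-W estimator and stated their consistency and asymptotic normality. Their argument invokes the ergodic theory of constrained diffusions and of Markov chains, a formula for the increments of $L$ and $R$, Gronwall's inequality and the H\"older continuity of Brownian paths. The main difficulty is a law of large numbers for kernel averages in which the bandwidth and the sampling step both vary. The ergodic theorem used in \cite{HZ} concerns a fixed function and a fixed step, so it does not give this law. For a stationary process, the law can be deduced from \cite[Theorem 2.4]{AC} and a spectral gap. That route uses the functional calculus of the generator, and a further step is needed to start from a fixed point.

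We obtain the law of large numbers directly. The explicit solution of a Poisson equation gives an error bound which depends only on the $L^1$ norm of the integrand, and hence not on the bandwidth. We then bound the sampling error of a kernel average by a small multiple of the sampled average of $w(y)=1/(1+y^2)$. The same bound applies to $w$ itself, which closes the estimate. Only second moments of the increments of $X$ are needed.

The three uses of It\^o's formula are classical. The Poisson equation method is that of \cite{Bhattacharya}, and the solution for two reflecting barriers is in \cite[Section 4]{GW}. The resulting $L^1$ bound is an integrated form of the martingale representation of local time used in \cite{Kutoyants}. The favourable sign of the reflection terms is the observation behind \cite{Tanaka}, and the exponential martingale is a textbook route to the central limit theorem. Our contribution is the comparison through $w$, which rests on an inequality of Peetre type, and the reduction of the whole proof to these steps.

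Section \ref{sec2} states the results and compares them with \cite{HZ}. Section \ref{sec3} contains the complete proofs. The examples in Section \ref{sec4} show that our two corrections are unavoidable, and Section \ref{sec5} concludes.

\section{Main Results}\label{sec2}
\subsection{Notation and Assumptions}
We write $\stackrel{P}{\longrightarrow}$ and $\Rightarrow$ for convergence in probability and in distribution. For discrete observations we put $T=n\Delta$ and let $n\to\infty$. For continuous observations we put $\Delta=0$ and let $T\to\infty$. The bandwidth is $h>0$. The letter $C$ denotes constants that do not depend on $T$, $h$ or $\Delta$. We impose the following conditions.
\begin{enumerate}[i.]
\item $|b(y)-b(z)|\le M|y-z|$ for some $M$ and all $y,z\in[l,u]$.
\item $K$ is an even Lipschitz probability density on $\mathbb R$ which vanishes outside $[-1,1]$, and $K_h(\cdot)=K(\cdot/h)/h$.
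\item $T\to\infty$, $h\to0$ and $\Delta/h^2\to0$.
\end{enumerate}

Put $U=X-L+R$. The discrete-type and continuous-type N-W estimators of \cite{HZ} are
\begin{equation*}
\hat b_n(x)=\frac{\sum_{k=0}^{n-1}K_h(X_{t_k}-x)(U_{t_{k+1}}-U_{t_k})}{\Delta\sum_{k=0}^{n-1}K_h(X_{t_k}-x)},
\qquad
\tilde b_T(x)=\frac{\int_0^TK_h(X_t-x)\,\dd U_t}{\int_0^TK_h(X_t-x)\,\dd t}.
\end{equation*}
We write $\hat b(x)$ for either of them, and set it to $0$ if its denominator vanishes.

Define a probability density on $[l,u]$ by
\begin{equation}\label{eqpi}
\pi(y)=c\,\exp\Big(\frac{2}{\sigma^2}\int_l^yb(z)\,\dd z\Big),
\end{equation}
where $c$ is the normalizing constant. This is the invariant density of $X$, but we do not need that fact. The next estimate takes the place of ergodicity.

\begin{lem}\label{lemE}
Under condition i, there is a constant $C$ such that, for all $T\ge1$ and all continuous functions $f$ on $[l,u]$,
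\begin{equation*}
\E\Big|\frac1T\int_0^Tf(X_t)\,\dd t-\int_l^uf(y)\pi(y)\,\dd y\Big|\le\frac{C}{\sqrt T}\int_l^u|f(y)|\,\dd y.
\end{equation*}
\end{lem}

\subsection{Asymptotic behavior of the N-W estimator}
Fix $x\in[l,u]$ and set
\begin{equation*}
F(x)=\begin{cases}\pi(x),&l<x<u,\\ \pi(x)/2,&x\in\{l,u\},\end{cases}
\qquad
\Sigma(x)=\frac{\sigma^2}{F(x)}\int_{-1}^1K^2(r)\,\dd r.
\end{equation*}
Both theorems below apply to both estimators. The first characterizes consistency.

\begin{thm}\label{thmC}
Under conditions i--iii, $\hat b(x)\stackrel{P}{\longrightarrow}b(x)$ if and only if $Th\to\infty$.
\end{thm}

The second gives the rate and the limit law.

\begin{thm}\label{thmN}
Under conditions i--iii, if $Th^3\to0$, then
\begin{equation*}
\sqrt{Th}\,\big(\hat b(x)-b(x)\big)\Rightarrow\mathcal N\big(0,\Sigma(x)\big).
\end{equation*}
\end{thm}

\subsection{Relation to the original statements}
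\begin{rmk}
Theorem \ref{thmC} corresponds to Theorems 2 and 3 of \cite{HZ}, and Theorem \ref{thmN} to Theorems 4 and 5 there. Our condition $\Delta/h^2\to0$ is weaker than their condition $\Delta^{1/2-\epsilon}/h\to0$, and we allow $b\equiv0$. Theorem \ref{thmN} does not need their further conditions $Th\to\infty$ and $nh^{-1}\Delta^{2-\epsilon}\to0$. It therefore applies whenever the hypotheses of their Theorem 4 or 5 hold.
\end{rmk}

\begin{rmk}\label{rmkcorr}
We have made two corrections. First, the variance printed in \cite{HZ} lacks the factor $\int K^2$, and it uses (\ref{eqpi}) with a minus sign in the exponent. Once this sign is changed, our $F(x)$ is the limit as $h\to0$ of the quantity called $F$ there. Second, consistency is stated in \cite{HZ} without the condition $Th\to\infty$. That condition is used in the proof of their Lemma 8, and Theorem \ref{thmC} shows that it is necessary.
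\end{rmk}

\section{Proofs of the Main Results}\label{sec3}
We begin by writing the two estimators in a common form. In the discrete case let $\bar t=t_k$ for $t\in[t_k,t_{k+1})$, and in the continuous case let $\bar t=t$. Put
\begin{equation*}
Y_t=\frac{X_t-x}{h},\qquad D_t=Y_t-Y_{\bar t},\qquad \rho=\frac{\sqrt\Delta}{h}.
\end{equation*}
By condition iii, $\rho\to0$, and we may assume that $\rho\le1$ and $T\ge1$. For a bounded function $\phi$ define
\begin{equation*}
A(\phi)=\frac1{Th}\int_0^T\phi(Y_t)\,\dd t,\qquad
\bar A(\phi)=\frac1{Th}\int_0^T\phi(Y_{\bar t})\,\dd t.
\end{equation*}
Since $\dd U_t=b(X_t)\,\dd t+\sigma\,\dd W_t$, on the event $\{\bar A(K)>0\}$ we have
\begin{equation}\label{eqdec}
\hat b(x)-b(x)=\frac{B+\sigma N_T/\sqrt{Th}}{\bar A(K)},
\end{equation}
where
\begin{equation*}
B=\frac1{Th}\int_0^TK(Y_{\bar t})\big(b(X_t)-b(x)\big)\,\dd t,\qquad
N_s=\frac1{\sqrt{Th}}\int_0^sK(Y_{\bar t})\,\dd W_t.
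\end{equation*}

\noindent\textbf{Proof of Lemma \ref{lemE}}. Let $\mu=\int_l^uf\pi$, and choose $G\in C^2([l,u])$ with
\begin{equation*}
G'(y)=\frac{2}{\sigma^2\pi(y)}\int_l^y\big(f(z)-\mu\big)\pi(z)\,\dd z.
\end{equation*}
Since $\pi'=2b\pi/\sigma^2$, we have $\frac{\sigma^2}2G''+bG'=f-\mu$. Moreover $G'(l)=G'(u)=0$, so the reflection terms vanish in It\^o's formula, and
\begin{equation*}
\int_0^T\big(f(X_t)-\mu\big)\,\dd t=G(X_T)-G(X_0)-\sigma\int_0^TG'(X_t)\,\dd W_t.
\end{equation*}
The expected absolute value of the right side is at most $(u-l+\sigma\sqrt T)\sup|G'|$. As $\pi$ is bounded above and away from zero, $\sup|G'|\le C\int_l^u|f|$. Divide by $T$.
\hfill$\square$

\medskip
Two more lemmas are needed. The first controls one sampling step.

\begin{lem}\label{lemD}
Under conditions i and iii, $\E\big[\,|D_t|+D_t^2\mid\mathcal F_{\bar t}\,\big]\le C\rho$ for all $t$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lemD}}. Apply It\^o's formula to $(X_s-X_{\bar t})^2$ for $s\in[\bar t,t]$. The reflection terms are $2(l-X_{\bar t})\,\dd L_s$ and $-2(u-X_{\bar t})\,\dd R_s$, and both are nonpositive. The stochastic integral has a bounded integrand. Hence
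\begin{equation*}
\E\big[(X_t-X_{\bar t})^2\mid\mathcal F_{\bar t}\big]\le\big(2(u-l)\sup|b|+\sigma^2\big)\Delta .
\end{equation*}
Thus $\E[D_t^2\mid\mathcal F_{\bar t}]\le C\rho^2$, and the Cauchy-Schwarz inequality gives the claim.
\hfill$\square$

\medskip
The second is the law of large numbers for sampled kernel averages. Recall that $w(y)=1/(1+y^2)$.

\begin{lem}\label{lemF}
Assume conditions i--iii. Let $\phi=\psi w$, where $\psi$ is even, bounded and Lipschitz. Then
\begin{equation*}
\bar A(\phi)\longrightarrow F(x)\int_{\mathbb R}\phi(r)\,\dd r\quad\text{in }L^1(\mathbb P).
\end{equation*}
This applies to every even Lipschitz $\phi$ with compact support, and so to $K$ and $K^2$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lemF}}. The function $f(y)=h^{-1}\phi((y-x)/h)$ satisfies $\int_l^u|f|\le\int_{\mathbb R}|\phi|<\infty$. By dominated convergence and the evenness of $\phi$,
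\begin{equation*}
\int_l^uf\pi=\int_{(l-x)/h}^{(u-x)/h}\phi(r)\pi(x+hr)\,\dd r\longrightarrow F(x)\int_{\mathbb R}\phi .
\end{equation*}
So Lemma \ref{lemE} proves the assertion with $A$ in place of $\bar A$. In particular, $\E A(w)=O(1)$.

It remains to compare $A$ with $\bar A$. Let $y,z\in\mathbb R$ and $d=y-z$. Since $w(y)\le1$ and $2|y|w(y)\le1$,
\begin{equation*}
|w(y)-w(z)|=w(z)\,w(y)\,|d^2-2yd|\le w(z)\,(|d|+d^2).
\end{equation*}
Therefore
\begin{equation*}
|\phi(y)-\phi(z)|\le|\psi(y)|\,|w(y)-w(z)|+w(z)\,|\psi(y)-\psi(z)|\le Cw(z)\,(|d|+d^2).
\end{equation*}
Take $y=Y_t$ and $z=Y_{\bar t}$, condition on $\mathcal F_{\bar t}$, apply Lemma \ref{lemD} and integrate in $t$. This gives
\begin{equation}\label{eqcomp}
\E\big|A(\phi)-\bar A(\phi)\big|\le C\rho\,\E\bar A(w),
\end{equation}
where $C$ may depend on $\psi$. Note that $\E\bar A(w)\le1/h$ is finite. The case $\phi=w$ of (\ref{eqcomp}) yields
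\begin{equation*}
(1-C\rho)\,\E\bar A(w)\le\E A(w)=O(1).
\end{equation*}
Since $\rho\to0$, we get $\E\bar A(w)=O(1)$, so the right side of (\ref{eqcomp}) tends to $0$.
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorems \ref{thmC} and \ref{thmN}}. We treat the three quantities in (\ref{eqdec}) in turn. By Lemma \ref{lemF}, $\bar A(K)\to F(x)>0$ in $L^1(\mathbb P)$. In particular, (\ref{eqdec}) holds with probability tending to one.

If $K(Y_{\bar t})\ne0$, then $|Y_{\bar t}|\le1$, and so $|b(X_t)-b(x)|\le Mh(1+|D_t|)$. Conditioning on $\mathcal F_{\bar t}$ and using Lemma \ref{lemD}, we obtain
\begin{equation*}
\E|B|\le Mh(1+C\rho)\,\E\bar A(K)=O(h).
\end{equation*}

By Lemma \ref{lemF} again, the quadratic variation $\langle N\rangle_T=\bar A(K^2)$ converges in probability to $v=F(x)\int K^2$. Fix $\lambda\in\mathbb R$ and put
\begin{equation*}
Z_s=\exp\big(\mathrm i\lambda N_s+\tfrac12\lambda^2\langle N\rangle_s\big),\qquad
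\tau=T\wedge\inf\{s:\langle N\rangle_s\ge v+1\}.
\end{equation*}
By It\^o's formula $Z$ is a local martingale. It is bounded by $e^{\lambda^2(v+1)/2}$ on $[0,\tau]$, so $\E Z_\tau=1$. Since $\mathbb P(\tau<T)\to0$, the uniformly bounded variables $Z_\tau-\exp(\mathrm i\lambda N_T+\lambda^2v/2)$ tend to $0$ in probability. Taking expectations gives $\E e^{\mathrm i\lambda N_T}\to e^{-\lambda^2v/2}$, that is, $N_T\Rightarrow\mathcal N(0,v)$.

Put $\xi=\sigma N_T/\bar A(K)$, with $\xi=0$ if $\bar A(K)=0$. By (\ref{eqdec}) and Slutsky's theorem,
\begin{equation}\label{eqfinal}
\sqrt{Th}\,\big(\hat b(x)-b(x)\big)=\xi+O_P\big(\sqrt{Th^3}\big),\qquad \xi\Rightarrow\mathcal N\big(0,\Sigma(x)\big).
\end{equation}
This proves Theorem \ref{thmN}. Dividing by $\sqrt{Th}$ gives consistency when $Th\to\infty$. If $Th\not\to\infty$, take a subsequence along which $Th$ is bounded. Along it $Th^3\to0$, so the left side of (\ref{eqfinal}) has a nondegenerate normal limit. Consistency would force this limit to be $0$. This proves Theorem \ref{thmC}.
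\hfill$\square$

\begin{rmk}
In \cite{HZ} the kernel is required to have a bounded derivative. If this is read as a condition on $(-1,1)$ only, then $K$ may jump at $\pm1$, and both theorems still hold. Indeed, each of $K$ and $K^2$ then lies between two even Lipschitz functions of compact support whose integrals are arbitrarily close. Since $\bar A$ is monotone, Lemma \ref{lemF} extends to $K$ and $K^2$. The continuity of $K$ was used nowhere else.
\end{rmk}

\section{Several Examples}\label{sec4}
Take $[l,u]=[0,1]$, $\sigma=1$, $b\equiv\frac12$ and $0<x<1$. Let $K(r)=\frac{15}{16}(1-r^2)^2$ on $[-1,1]$, so that $\int K^2=\frac57$. This model and kernel satisfy the assumptions of \cite{HZ}. The first two examples justify Remark \ref{rmkcorr}.
\begin{enumerate}[1.]
\item Here $\pi(x)=e^x/(e-1)$, and Theorem \ref{thmN} gives the variance $\frac57(e-1)e^{-x}$. The formula printed in \cite{HZ} tends to $(e-1)e^{x-1}$ as $h\to0$. The ratio of the two is $\frac57e^{1-2x}$. The factor $\frac57$ comes from the kernel, and $e^{1-2x}$ from the sign in (\ref{eqpi}).
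\item Let $h=1/T$ for continuous observations, or $\Delta=n^{-4/5}$ and $h=n^{-1/5}$ for discrete observations. The hypotheses of the consistency theorems of \cite{HZ} hold. But $Th=1$, so $\hat b(x)-b(x)\Rightarrow\mathcal N(0,\Sigma(x))$ and the estimator is not consistent.
\item Let $\Delta=n^{-1/2}$ and $h=n^{-1/5}$. Then $\Delta/h^2=Th^3=n^{-1/10}$, so $n^{3/20}(\hat b_n(x)-b(x))\Rightarrow\mathcal N(0,\Sigma(x))$. Theorem 4 of \cite{HZ} excludes this design, because $nh^{-1}\Delta^2\to\infty$.
\end{enumerate}

\section{Conclusion}\label{sec5}
The four limit theorems of \cite{HZ}, in corrected form, all follow from the expansion (\ref{eqfinal}). The reflection enters its proof twice: it vanishes in Lemma \ref{lemE}, and it has a favourable sign in Lemma \ref{lemD}. Both lemmas use the boundedness of $[l,u]$. We make no claim about the one-barrier model, which is mentioned without proof in a remark of \cite{HZ} and which requires an additional recurrence assumption.

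\end{document}
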